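# Learning a Plurality Vote from Its Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass boosting aims to learn a large-margin plurality vote over a learnable base class. With unboundedly many labels, the winning labels alone may not suffice for this. We study a learner that hears from the voters themselves. Each voter is a random hypothesis from the vote, labels $b$ random points, and is never seen again. How large must $b$ be?

We show that there is a finite threshold, independent of the target error and of the number of labels. If the base class has DS dimension $d$, then $d$ labels per voter suffice at every margin, whereas with $d-1$ labels no number of voters need be enough. At a fixed margin the threshold is governed by the Natarajan dimension $d_N$ instead. For every learnable class, $(1+o(1))d_N$ labels per voter suffice, however large its DS dimension is. As the margin $\gamma$ shrinks with $d_N\ge2$ fixed, the worst-case threshold grows like $\log(1/\gamma)$ until it equals the DS dimension.

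**Keywords:** Multiclass boosting, Plurality votes, List learning, Natarajan dimension

## 1. Introduction

In the boosting framework of Mukherjee and Schapire (2013), the target is an election. A distribution $\lambda$ over a base class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ votes on each point, and the correct label wins by a margin $\gamma$. For finite $\mathcal Y$, such targets can be learned with a logarithmic dependence on $|\mathcal Y|$ (Brukhim et al., 2021). Brukhim, Hanneke, and Moran (2023) set out to remove this dependence, and state that these votes are learnable whenever $\mathcal H$ is.

That statement fails for a variant of the Cantor class of Daniely et al. (2015). For each finite $A\subseteq\mathbb N$, let $h_A$ assign the label "$A$" to the points of $A$ and the label $0$ to all others. Add the constant functions $\mathbf 0$ and $\mathbf 1$. The resulting class has DS dimension 1. Yet weights $\frac37,\frac27,\frac27$ on $\mathbf 1,\mathbf 0,h_A$ elect the indicator of $A$ with margin $\frac17$, and these indicators are not learnable. Thus Theorem 1 and Corollary 18 of Brukhim et al. (2023) do not hold as stated. The step from their Equation (15) to (16) assumes that every hypothesis votes inside the learned list.

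In this example the missing information sits in a label that never wins. A single answer from the voter $h_A$ on a point of $A$ would reveal the whole target. This suggests giving the learner access to individual voters. A *ballot of length $b$* consists of $b$ random points, all labeled by one fresh voter $h\sim\lambda$.

**Question.** How long must the ballots be for a plurality vote over a learnable class to become learnable?

The direct approach is to learn each voter separately. Even with an optimal multiclass learner (Pabbaraju, 2026), this takes ballots of length about $d_{DS}/(\gamma\epsilon)$ to reach error $\epsilon$. One could instead wait for ballots that happen to be compression sets, but learnable classes need not have bounded compression schemes (Pabbaraju, 2024). Both approaches need ever longer ballots as $\epsilon\to0$. We show that a fixed length suffices, and determine its worst-case value.

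### 1.1. Main results

Let $b_\gamma(\mathcal H)$ be the least ballot length at which $\gamma$-margin votes over $\mathcal H$ can be learned to arbitrary accuracy (Definition 5).

**Theorem 1** *Let $\mathcal H$ have DS dimension $d_{DS}<\infty$ and Natarajan dimension $d_N\ge1$. Let $\gamma\in(0,1]$ and $L=\log_2(8/\gamma)$. Then*

$$b_\gamma(\mathcal H)\le\min\Big\{d_{DS},\ \ d_N+5(d_NL)^{2/3}+3\sqrt{d_N}\,L\Big\}.$$

*The number of ballots used depends only on $d_{DS}$, $\gamma$, and the error and confidence parameters.*

**Theorem 2** *For all integers $2\le d\le\Delta$ there is a class $\mathcal H$ with $d_N\le d$ and $d_{DS}\le\Delta$ such that, for every $\gamma\le1/7$,*

$$b_\gamma(\mathcal H)\ge\max\Big\{d,\ \min\big\{\Delta,\ \log_8\tfrac1{7\gamma}\big\}\Big\}.$$

*This holds even if the learner knows the distribution of points and is told the exact vote share of every label at every sampled point.*

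Consider the largest threshold over all classes with $d_N\le d$ and $d_{DS}\le\Delta$, where $2\le d\le\Delta$ and $\gamma\le1/7$. The two theorems give the following values.

| Regime | Largest threshold |
|---|---|
| $d=\Delta$ | exactly $\Delta$ |
| $\gamma\le8^{-\Delta}$ | exactly $\Delta$ |
| $\log(1/\gamma)=o(\sqrt d)$ | $(1+o(1))\,d$ |
| $d=O(1)$ | $\Theta(\min\{\Delta,\log(1/\gamma)\})$ |

In the remaining range the bounds are within a factor $O(\sqrt d)$, which we do not close. We also determine how many voters short ballots require.

**Theorem 3** *Fix integers $3\le d\le b$, a margin $\gamma\le1/7$, and $\delta=1/10$. For every class with $d_{DS}\le d$, error $\epsilon$ is attained with $\tilde O(\epsilon^{-d})$ ballots of length $b$. For some such class, $\Omega(\epsilon^{-d})$ ballots are necessary.*

Our results are information-theoretic, and we make no claim about running time.

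### 1.2. Related work

The DS dimension (Daniely and Shalev-Shwartz, 2014) characterizes multiclass learnability, and the Natarajan dimension does not (Brukhim et al., 2022). Cohen et al. (2025) showed that the latter still controls the leading term of the agnostic sample complexity. Like these works and Brukhim et al. (2023), we first learn a list of candidate labels. Our difficulty is that voters may answer outside the list.

The closest question we know of is that of Aliakbarpour et al. (2024), who determine how many examples per task are needed to metalearn a shared linear representation. We borrow their idea that a small sample can stand in for a well-chosen subset of a large one. Thresholds on group size also arise for finite mixtures (Rabani et al., 2014; Vandermeulen and Scott, 2019). Those grow with the number of components, which is unbounded here.

Lemma 11 uses the correlation-rounding argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma 13 is modeled on quantum walk search (Ambainis, 2007; Szegedy, 2004). The lower bounds combine secret sharing (Shamir, 1979), moment matching (as in Lepski et al., 1999), and the acyclic groups of Otto (2012). Cosets were used as labels by Brukhim et al. (2022).

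## 2. Background

Hypotheses are total functions. To avoid measurability issues, $\mathcal X$ and $\mathcal Y$ are countable and all distributions are discrete. For a distribution $\lambda$ over $\mathcal H$, write $\bar h(x,y)=\mathbb P_{h\sim\lambda}[h(x)=y]$.

**Definition 4 ($\gamma$-instance)** *Distributions $\lambda$ over $\mathcal H$ and $\mathcal D$ over $\mathcal X$ form a $\gamma$-instance if each $x$ in the support of $\mathcal D$ has a label $\bar h(x)$ with $\bar h(x,\bar h(x))\ge\bar h(x,y)+\gamma$ for all $y\ne\bar h(x)$. The error of a predictor $g$ is $\mathrm{err}(g)=\mathbb P_{x\sim\mathcal D}[g(x)\ne\bar h(x)]$.*

**Definition 5 (Ballot threshold)** *A ballot of length $b$ is a sequence $(x_i,h(x_i))_{i\le b}$, where $h\sim\lambda$ and $x_1,\dots,x_b\sim\mathcal D$ are independent. The threshold $b_\gamma(\mathcal H)$ is the least $b\ge1$ with the following property. For all $\epsilon,\delta>0$ there are an integer $m$ and a learner that, on every $\gamma$-instance, maps $m$ independent ballots to a predictor of error at most $\epsilon$ with probability at least $1-\delta$.*

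A sequence of $k$ points is *N-shattered* if the restriction of $\mathcal H$ to it contains a product of $k$ two-element sets. A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^k$ in which every word has, for each coordinate, a neighbor that differs from it in exactly that coordinate. The dimension $d_N$ is the largest length of an N-shattered sequence. The dimension $d_{DS}$ is the largest length of a sequence on which the restriction contains a pseudo-cube. In particular $d_N\le d_{DS}$.

**Theorem 6 (Brukhim et al., 2022, Claim 16 and Theorem 1)** *Suppose $d_{DS}(\mathcal H)\le d$.*

*(a) For any $x_1,\dots,x_{d+1}$ there are maps $\psi_1,\dots,\psi_{d+1}:\mathcal Y^d\to\mathcal Y$ such that every $h\in\mathcal H$ satisfies $h(x_i)=\psi_i\big((h(x_j))_{j\ne i}\big)$ for some $i$.*

*(b) For each $\kappa>0$ there is a learner $\mathcal L$ with expected error at most $\kappa$ on every $\mathcal H$-realizable distribution, using $n(\kappa)=\tilde O(d^{3/2}/\kappa)$ examples.*

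## 3. From a Helper to a Learner

It is convenient to design algorithms that receive advice from a helper who knows the instance. The advice is then removed by guessing it.

**Definition 7 (Protocol)** *In a protocol with budget $b$, a helper sends a sequence of messages, and a decoder maps them to a predictor. Each message has one of two forms.*

- Winner message. *The helper draws $X\sim\mathcal D^n$. It sends $X$, the labels $\bar h|_X$, and a symbol from a finite set $\Sigma$.*
- Voter message. *The helper draws $h\sim\lambda$, chooses a distribution $\mu\le\mathcal D/\kappa$, and draws $X\sim\mu^n$. It sends $X$, a set $B$ of at most $b$ positions, the labels of $h$ at these positions, and a symbol from $\Sigma$.*

*The helper's choices may depend on the instance, earlier messages, the current draws, and fresh randomness. The number and forms of the messages, and each message's parameters $n,\kappa,\Sigma$, are fixed in advance. The decoder does not know the instance.*

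**Lemma 8** *Let $b\ge1$. Suppose that for every $\epsilon>0$, some protocol with budget $b$ has expected error at most $\epsilon$ on all $\gamma$-instances. Then $b_\gamma(\mathcal H)\le b$.*

**Proof** The learner imitates a winner message with the first examples of $n$ fresh ballots and a uniform symbol. Each of these examples carries the winning label with probability at least $\gamma$. So any message is at least $\gamma^n/|\Sigma|$ times as likely in the imitation as it is for the helper.

To imitate a voter message, the learner picks $B$ and the symbol uniformly. It fills the positions in $B$ from one fresh ballot, and the others with points from other fresh ballots. A message with points $X$ and labels $y_B$ then has probability at least

$$2^{-n}|\Sigma|^{-1}\,\mathcal D^n(X)\,\mathbb P_{h\sim\lambda}[h|_{X_B}=y_B].$$

Whatever the earlier messages were, the helper sends it with probability at most $\kappa^{-n}\mathcal D^n(X)\,\mathbb P_{h\sim\lambda}[h|_{X_B}=y_B]$.

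By the chain rule, every transcript is at least $1/K$ times as likely in the imitation as for the helper, where $K$ does not depend on the instance. By Markov's inequality, a decoded imitation has error at most $2\epsilon$ with probability at least $1/(2K)$. Among $\lceil2K\ln(2/\delta)\rceil$ imitations, at least one is this good with probability at least $1-\delta/2$.

Let $\mathrm{acc}(g)=\mathbb E_x[\bar h(x,g(x))]$. This is the probability that $g$ agrees with the first example of a ballot. The margin gives

$$\gamma\cdot\mathrm{err}(g)\le\mathrm{acc}(\bar h)-\mathrm{acc}(g)\le\mathrm{err}(g).\tag{1}$$

Using fresh ballots, estimate every candidate's accuracy within $\epsilon$, with failure probability $\delta/2$. The candidate with the best estimate has error at most $4\epsilon/\gamma$. Since $\epsilon$ is arbitrary, the lemma follows. ■

## 4. The DS Bound

A voter message pays only for labels. Unlabeled points and finitely many bits are free. Under this accounting every learnable class compresses to $d_{DS}$ labels.

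**Lemma 9** *Suppose $d_{DS}(\mathcal H)\le d\le n$. For each $h\in\mathcal H$ and $X\in\mathcal X^n$ there are a set $B=B(h,X)$ of $d$ positions and an ordering of the other positions with the following property. A fixed rule recovers $h|_X$ from $X$, $B$, the ordering, and the labels on $B$.*

**Proof** While more than $d$ positions remain, apply Theorem 6(a) to the first $d+1$ of them, and delete the first position whose label is predicted correctly. Let $B$ be the positions that survive, and record the order of deletion. This order determines which $d+1$ positions were used at each step. Undoing the deletions in reverse order recovers each label from $d$ labels that are already known. ■

**Proof [Proof of the first bound in Theorem 1]** The helper sends $T$ voter messages with $\mu=\mathcal D$ and $n=\max\{d_{DS},n(\kappa)\}$, encoded as in Lemma 9. For each voter $h_i$, the decoder recovers all $n$ labels and applies $\mathcal L$ to obtain $g_i$. It returns the plurality vote of $g_1,\dots,g_T$.

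Let $x\sim\mathcal D$, and identify $\mathcal Y$ with a set of integers. By the Dvoretzky–Kiefer–Wolfowitz inequality, every label $y$ has frequency within $\gamma/4$ of $\bar h(x,y)$ among the $h_i(x)$, except with probability $2e^{-T\gamma^2/32}$. By Markov's inequality, fewer than $\gamma T/4$ indices have $g_i(x)\ne h_i(x)$, except with probability $4\kappa/\gamma$. If both events hold, the prediction is $\bar h(x)$. The expected error is therefore at most

$$2e^{-T\gamma^2/32}+4\kappa/\gamma.\tag{2}$$

This can be made arbitrarily small, so Lemma 8 applies. ■

## 5. The Natarajan Bound

In this section $d=d_N(\mathcal H)$. With about $d$ labels we no longer try to reconstruct a voter. We build a list of candidates $f_1,\dots,f_p$ and estimate only the vote share $\bar h(x,f_j(x))$ of each. The DS dimension enters only through the list, which needs no voter messages.

### 5.1. A list of candidates

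The first step is a version of the weak-to-list reduction of Brukhim et al. (2023).

**Lemma 10** *For all $p$ and $\kappa\in(0,1)$, the decoder can obtain from $p$ winner messages functions $f_1,\dots,f_p$ such that*

$$\mathbb P\big[\bar h(x)\notin\{f_1(x),\dots,f_p(x)\}\big]\le(1-\gamma)^p+2p\kappa,$$

*where the probability is over the messages and $x\sim\mathcal D$.*

**Proof** Choose $n$ so that $\mathbb P[\mathrm{Bin}(n,\kappa)<n(\kappa)]\le\kappa$. For message $j$ the helper draws $h_j\sim\lambda$, and uses the symbol to mark the positions where $h_j=\bar h$. The decoder applies $\mathcal L$ to the first $n(\kappa)$ marked examples to obtain $f_j$. If there are too few, $f_j$ is arbitrary.

Fix $h_j$ and consider the event $h_j(x)=\bar h(x)\ne f_j(x)$. If $\mathcal D(h_j=\bar h)<\kappa$, its probability is below $\kappa$. Otherwise there are enough marked examples with probability at least $1-\kappa$. They are drawn from $\mathcal D$ conditioned on $h_j=\bar h$ and labeled by $h_j$, so the event has probability at most $2\kappa$. Finally, no $h_j$ votes for $\bar h(x)$ with probability at most $(1-\gamma)^p$. ■

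### 5.2. Ruling out a candidate

Fix $f:\mathcal X\to\mathcal Y$, known to the decoder, and let $a_h(x)=\mathbb 1[h(x)=f(x)]$. The values of $a_h$ are bits, so the helper can send many of them at no cost. Fix an integer $t\ge d$ and put

$$\alpha=1-\frac{d+1/2}{t+1}\in(0,1).$$

A *test* is a $[0,1]$-valued function $c$ that sees $t$ labeled points, $N$ points with their bits, and a query point. For $S\in\mathcal X^t$ and $Z\in\mathcal X^N$, write $c_h(S,Z,x)=c(S,h|_S,Z,a_h|_Z,x)$. The value 1 asserts that $h(x)\ne f(x)$. For $\beta>0$, define the loss

$$\ell_h(S,Z,x)=\beta^{-1}a_h(x)\,c_h(S,Z,x)+(1-a_h(x))\big(1-c_h(S,Z,x)\big).$$

**Lemma 11** *There is $N=N(t,\beta)$ such that every $f$ has a test with the following property. For every $h\in\mathcal H$ and every distribution $\mu$ over $\mathcal X$, we have $\mathbb E[\ell_h(S,Z,x)]\le1-\alpha$ when all $t+N+1$ points are drawn independently from $\mu$.*

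The proof is in Appendix A. We next turn this average guarantee into a pointwise one, while keeping the sample i.i.d.

**Lemma 12** *For each $h\in\mathcal H$ and $\kappa\in(0,1)$ there are a distribution $\mu_h\le\mathcal D/\kappa$ and a set $G_h$ with $\mathcal D(G_h)\ge1-\kappa$ such that, for $x\in G_h$ and $(S,Z)\sim\mu_h^{t+N}$,*

$$a_h(x)=1\ \Rightarrow\ \mathbb E[c_h(S,Z,x)]\le\beta,\qquad a_h(x)=0\ \Rightarrow\ \mathbb E[c_h(S,Z,x)]\ge\alpha.$$

**Proof** We use the minimax inequality of Fan (1972). Let $\mathcal K$ be a nonempty compact convex subset of a normed space, and let $\phi:\mathcal K^2\to\mathbb R$ be continuous in its first argument and concave in its second. Then some $\mu\in\mathcal K$ satisfies $\sup_\nu\phi(\mu,\nu)\le\sup_\nu\phi(\nu,\nu)$.

The distributions bounded by $\mathcal D/\kappa$ form such a set $\mathcal K$ in $\ell_1(\mathcal X)$. Let $\phi(\mu,\nu)$ be the expected loss for $(S,Z)\sim\mu^{t+N}$ and $x\sim\nu$. The loss is bounded, so $\phi$ is continuous in $\mu$, and it is affine in $\nu$. By Lemma 11, some $\mu_h\in\mathcal K$ has $\phi(\mu_h,\nu)\le1-\alpha$ for all $\nu\in\mathcal K$.

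Let $G_h$ consist of the points whose expected loss under $\mu_h$ is at most $1-\alpha$. These points satisfy both implications. If the complement of $G_h$ had mass at least $\kappa$, conditioning $\mathcal D$ on it would give $\nu\in\mathcal K$ with $\phi(\mu_h,\nu)>1-\alpha$. ■

### 5.3. Amplifying the test

Repeating the test on independent samples would cost $t$ labels per repetition. We instead change one labeled point at a time, and combine the outcomes with signed weights.

Let $C_k$ be the Chebyshev polynomial of degree $k=\lceil L\sqrt{t/\alpha}\,\rceil$. Put $\rho=1-\alpha/t$ and

$$q(z)=\frac{C_k(z/\rho)}{C_k(1/\rho)}=\sum_{j=0}^kw_jz^j,\qquad W=\sum_{j=0}^k|w_j|,\qquad\beta=\frac{\gamma}{4W(k+1)}.$$

For $u\in[0,1]$ we have $C_k(1+u)\ge\frac12(1+\sqrt u)^k\ge2^{k\sqrt u-1}$. Since $1/\rho\ge1+\alpha/t$, it follows that $C_k(1/\rho)\ge4/\gamma$. Hence

$$q(1)=1,\qquad|q(z)|\le\gamma/4\quad\text{for }z\in[0,\rho].\tag{3}$$

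**Algorithm 1** A voter message for the candidate $f$

1. Draw $h\sim\lambda$ and $S_0\sim\mu_h^t$.
2. For $i=1,\dots,k$, obtain $S_i$ from $S_{i-1}$ by redrawing a uniformly random coordinate from $\mu_h$.
3. Draw $Z_0,\dots,Z_k\sim\mu_h^N$ independently.
4. Send all the points, and the labels of the $t+k$ points drawn in steps 1 and 2. The symbol records the redrawn coordinates and the bits $a_h|_{Z_i}$.
5. The decoder forms the function
$$\varphi(x)=\sum_{j=0}^kw_j\prod_{i=0}^j\big(1-c_h(S_i,Z_i,x)\big).$$

This is a voter message with budget $t+k$, and $|\varphi|\le W$.

**Lemma 13** *If $x\in G_h$, then $\big|\mathbb E[\varphi(x)\mid h]-a_h(x)\big|\le\gamma/4$.*

**Proof** Let $u_j$ be the expectation of the $j$th product, given $h$. Each $S_i$ has law $\mu_h^t$. If $a_h(x)=1$, Lemma 12 gives $1-(k+1)\beta\le u_j\le1$. Since $\sum_jw_j=1$, the bias is at most $W(k+1)\beta=\gamma/4$.

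Suppose that $a_h(x)=0$, and work in $L^2(\mu_h^t)$. The transition operator $P$ of the walk is the average of $t$ commuting orthogonal projections, each integrating out one coordinate. Their product is the projection $\Pi$ onto constants. Therefore

$$0\preceq P\preceq(1-1/t)I+\Pi/t.$$

Let $v(S)=\big(1-\mathbb E_Z[c_h(S,Z,x)]\big)^{1/2}$. Then $0\le v\le1$, and $\|v\|^2\le1-\alpha$ by Lemma 12. Let $M$ be multiplication by $v$, and put $Q=MPM$. The operator $Q$ is positive semidefinite, and

$$\|Q\|\le1-1/t+\|v\|^2/t\le\rho.$$

The $Z_i$ are independent, so $u_j=\mathbb E\big[\prod_{i\le j}v(S_i)^2\big]=\langle v,Q^jv\rangle$. Thus $\mathbb E[\varphi(x)\mid h]=\langle v,q(Q)v\rangle$, which has absolute value at most $\gamma/4$ by (3). ■

**Proof [Proof of the second bound in Theorem 1]** Obtain $f_1,\dots,f_p$ from Lemma 10. For each $j$, run Algorithm 1 independently $T$ times with $f=f_j$, and let $\hat\varphi_j$ be the average of the resulting functions. At $x$, predict the label $f_j(x)$ for which $\hat\varphi_j(x)$ is largest.

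Condition on the list and on $x$. We have $\mathbb E_h[a_h(x)]=\bar h(x,f_j(x))$. By Lemma 13, $\hat\varphi_j(x)$ estimates this share with bias at most $\gamma/4+(W+1)\mathbb P_h[x\notin G_h]$. Its standard deviation is at most $W/\sqrt T$. Averaging over $x\sim\mathcal D$ and applying Markov's inequality to the deviation in excess of $\gamma/4$, we get

$$\mathbb P\Big[\big|\hat\varphi_j(x)-\bar h(x,f_j(x))\big|\ge\frac\gamma2\Big]\le\frac4\gamma\Big((W+1)\kappa+\frac W{\sqrt T}\Big).$$

The prediction is correct if the list contains the winner and every estimate errs by less than $\gamma/2$. So the expected error is at most

$$(1-\gamma)^p+2p\kappa+\frac{4p}\gamma\Big((W+1)\kappa+\frac W{\sqrt T}\Big).$$

Here $W$ depends only on $t,d,\gamma$. Choosing first $p$, and then $\kappa$ and $T$, makes the error arbitrarily small. By Lemma 8, $b_\gamma(\mathcal H)\le t+k$.

Now take $t=d+s$ with $s=\min\{d,\lceil(dL)^{2/3}\rceil\}$. Then $t/\alpha=t(t+1)/(s+\frac12)\le9d^2/s$, and

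$$t+k\le d+s+\frac{3dL}{\sqrt s}+1\le d+4(dL)^{2/3}+3\sqrt d\,L+2.$$

Since $L\ge3$, we have $2\le(dL)^{2/3}$, which gives the stated bound. In both of our protocols, all sizes are bounded in terms of $d_{DS}$, $\gamma$, and the target error. This gives the claim about the number of ballots. ■

## 6. Lower Bounds

We hide a string $\sigma\in\{0,1\}^n$ in a population of voters, so that a short ballot reveals nothing about $\sigma$ outside its own points.

**Definition 14 (Scheme)** *An $(n,b,\eta)$-scheme assigns to each $\sigma\in\{0,1\}^n$ a distribution $\lambda_\sigma$ over functions on $[n]$, with finite support and rational probabilities, such that:*

*(S1) $\mathbb P_{r\sim\lambda_\sigma}[r(x)=0]$ equals $\eta$ if $\sigma_x=0$, and equals $0$ if $\sigma_x=1$.*

*(S2) For $|S|\le b$, the law of $r|_S$ under $\lambda_\sigma$ depends only on $\sigma|_S$.*

*Its members are the functions in these supports. It is* thin *if there are no two points, and nonzero labels $y,y'$, on which members realize all three patterns $(y,y')$, $(y,0)$, $(0,y')$.*

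Putting all the mass of $\lambda_\sigma$ on $\sigma$ gives an $(n,b,1)$-scheme, which we call *trivial*. Thinness will keep the Natarajan dimension small, at a cost in $\eta$. The next lemma is proved in Appendix B.

**Lemma 15** *For all $n>b\ge1$ there is a thin $(n,b,\eta)$-scheme with $\eta\ge8^{-b}$.*

The members of a scheme may have large DS dimension. We reduce it by splitting the nonzero labels along the cosets of a suitable group. For a set $A$ of generators of a group $\Gamma$, let $\Gamma[A]$ be the subgroup they generate.

**Theorem 16 (Otto, 2012; see also Otto, 2018, Section 5)** *Let $(\pi_e)_{e\in E}$ be finitely many involutions of a finite set $V$. There is a finite group $\Gamma$, generated by involutions $e\in E$ and acting on $V$ from the right with $e$ acting as $\pi_e$, that has no coset cycle of length $2$, $3$, or $4$. A coset cycle of length $j$ is a sequence $(g_i,A_i)_{i\in\mathbb Z_j}$, with $g_i\in\Gamma$ and $A_i\subseteq E$, such that for all $i$,*

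$$g_{i+1}\in g_i\Gamma[A_i],\qquad g_i\Gamma[A_{i-1}\cap A_i]\ \cap\ g_{i+1}\Gamma[A_i\cap A_{i+1}]=\emptyset.$$

**Lemma 17** *Every $(n,b,\eta)$-scheme can be converted to an $(n,b,\eta)$-scheme in which:*

*(a) two members that share nonzero labels on $b+1$ points are equal;*

*(b) no two points are N-shattered using only nonzero labels.*

*The conversion preserves thinness.*

**Proof** Write $\lambda_\sigma$ as the law of $r_{\sigma,\omega}$, with $\omega$ uniform on a common finite set $\Omega$. Put $V=\{0,1\}^n\times\Omega$. Let $E$ consist of the pairs $(S,z)$ with $S\subseteq[n]$, $|S|\le b$ and $z\in[n]\setminus S$. By (S2), for each such pair there is an involution of $V$ that flips $\sigma_z$, keeps the other bits of $\sigma$, and preserves $r|_S$. Apply Theorem 16 to these involutions.

Let $A_x=\{(S,z)\in E:x\in S\}$. For $v\in V$ and $g\in\Gamma$, define

$$h_{v,g}(x)=\begin{cases}0,&\text{if }r_{vg}(x)=0,\\ (v,\ g\Gamma[A_x]),&\text{otherwise.}\end{cases}$$

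The new distribution for $\sigma$ is the law of $h_{v,g}$, with $(v,g)$ uniform subject to $vg\in\{\sigma\}\times\Omega$.

Here $vg$ is uniform on $\{\sigma\}\times\Omega$, so (S1) holds. For $e=(S,z)$, the bijection $(v,g)\mapsto(v,ge)$ flips $\sigma_z$ and preserves $h_{v,g}|_S$. This proves (S2). The subgroup $\Gamma[A_x]$ preserves $r(x)$, so the new label at $x$ determines the old one, and one is zero exactly when the other is. Hence thinness is preserved.

For (a), note that $\Gamma[A]\cap\Gamma[A']=\Gamma[A\cap A']$ for all $A,A'$. Indeed, an element $g$ of the left side outside the right side would give the coset cycle $(1,A),(g,A')$. Any $b+1$ of the sets $A_x$ have empty intersection, so the corresponding subgroups intersect trivially. Thus $b+1$ nonzero labels determine $(v,g)$.

For (b), suppose four members N-shatter $(x,z)$ with nonzero labels. Order them cyclically so that consecutive members agree alternately at $x$ and at $z$. They then share the same $v$. Their group elements $g_0,\dots,g_3$ lie, consecutively, in a common coset of $\Gamma[A_x]$ and of $\Gamma[A_z]$ in alternation. Consecutive members disagree at the other point, so $g_i$ and $g_{i+1}$ lie in different cosets of $\Gamma[A_x\cap A_z]$. This is a coset cycle of length 4. ■

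**Proof [Proof of Theorem 2]** The domain is a disjoint union of finite blocks. For each $n>\Delta$, take one block carrying the trivial $(n,d-1,1)$-scheme. Also take, for each $1\le b\le\Delta-1$, one block carrying the scheme of Lemma 15. Convert every scheme by Lemma 17, and extend its members by $0$ outside their block. Let $\mathcal H$ consist of these functions and the constants $\mathbf 0,\mathbf 1$. No other hypothesis uses the label $1$.

*Dimensions.* Consider a pseudo-cube of dimension $j\ge2$ in a restriction of $\mathcal H$. It does not contain the all-ones word, which has no neighbor. A word in it with the fewest zeros has no zeros, since a neighbor at a zero coordinate would have fewer. So the $j$ points lie in a single block, with parameter $b$ say. This word shares $j-1$ nonzero labels with each of its neighbors, and Lemma 17(a) gives $j\le b+1$. Hence $d_{DS}\le\Delta$, and N-shattered sets in the blocks of trivial schemes have size at most $d$.

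Suppose three points of a thin block are N-shattered. Either two of their label pairs avoid $0$, contradicting Lemma 17(b), or two contain $0$, contradicting thinness. So $d_N\le d$.

*Instances.* Fix a block with parameters $(n,b,\eta)$, and let $\mathcal D$ be uniform on it. Put $w=2/(6+\eta)$ and

$$\lambda=w\lambda_\sigma+w\,\delta_{\mathbf 0}+w(1+\eta/2)\,\delta_{\mathbf 1}.$$

At a point $x$ of the block, the label $1$ has share $w(1+\eta/2)$. The label $0$ has share $w(1+\eta)$ if $\sigma_x=0$, and $w$ otherwise. Every other label has share at most $w$. So $\sigma_x$ wins, with margin at least $w\eta/2\ge\eta/7$.

*Indistinguishability.* Let a learner use $m$ ballots of length at most $b$. Choose $n\ge2mb$, draw $\sigma$ uniformly, and condition on the sampled points. By (S2), the law of the ballots and the vote shares at the sampled points depend only on the bits of $\sigma$ at those points. At least $n/2$ other bits therefore remain uniform and independent of the learner's output. With probability at least $1/2$ the learner is wrong on at least half of them, and then its error is at least $1/4$.

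Thus $b_\gamma(\mathcal H)>b$ whenever $\gamma\le\eta/7$. The trivial schemes give $b_\gamma(\mathcal H)\ge d$. The thin schemes rule out every $b\le\min\{\Delta-1,\log_8\frac1{7\gamma}\}$. ■

## Appendix A. Missing proofs of Section 5

**Proof [Proof of Lemma 11]** Put $\theta=\beta2^{-t}/(4(t+1))$. Choose an integer $R$ with

$$\frac{3^{t+1}(t+1)^2}{2R\,\theta^{2t+2}}\le\frac1{4(t+1)},\tag{4}$$

and let $N=Rt$.

*Reduction to a random hypothesis.* Given its multiset of points, an i.i.d. sequence is uniformly ordered. It therefore suffices to define the test separately for each multiset of $t+N+1$ points, so that every $h$ has loss at most $1-\alpha$ on average over orderings.

Fix the multiset. The tests form a product of copies of $[0,1]$, and the average loss for a given $h$ is an affine function of finitely many coordinates. By compactness, it suffices to handle finitely many hypotheses at a time. By the minimax theorem, it then suffices to handle a random $h$ with a known, finitely supported prior.

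Write the random ordering, which is independent of $h$, as $x_0,x_1,\dots,x_t,z_1,\dots,z_N$. Here $x_0$ is the query, $S=(x_1,\dots,x_t)$ and $Z=(z_1,\dots,z_N)$. All entropies and posteriors below are conditioned on the ordering.

*Removing correlations.* Let $e_{s,j}$ be the conditional entropy, in nats, of the bit $a_h$ at one position, given the labels at $s$ other positions and the bits at $j$ further positions. By exchangeability it does not depend on which positions are used. It lies in $[0,1]$ and is nonincreasing in $j$. By telescoping, some $j\in\{0,t,\dots,(R-1)t\}$ satisfies

$$\sum_{s=0}^t(e_{s,j}-e_{s,j+t})\le\frac{t+1}R.$$

Fix this $j$. For $B\subseteq\{0,\dots,t\}$, let $\pi_B$ be the posterior of $h$ given the labels at $(x_i)_{i\in B}$ and the bits at $z_1,\dots,z_j$.

Let $U\subseteq\{0,\dots,t\}\setminus B$ be nonempty. Consider the joint law under $\pi_B$ of the bits at $(x_i)_{i\in U}$. By the chain rule, its expected KL divergence from the product of its marginals is

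$$\sum_{i=0}^{|U|-1}\big(e_{|B|,j}-e_{|B|,j+i}\big)\le\frac{(t+1)^2}R.$$

Call $(B,U)$ *exceptional* if, under $\pi_B$, each of these bits equals 1 with probability at least $\theta$, but they all equal 1 with probability zero. In that case Pinsker's inequality shows that the divergence is at least $2\theta^{2t+2}$. There are at most $3^{t+1}$ pairs. By Markov's inequality and (4), an exceptional pair exists with probability at most $1/(4(t+1))$.

*The test.* Call $i\in\{0,\dots,t\}$ *flagged* if $\pi_B(a_h(x_i)=1)<\theta$ for some $B\not\ni i$. The test outputs 1 if $0$ is flagged, and 0 otherwise. This uses only the information a test is allowed. A union bound over $B$ gives

$$\mathbb P[0\text{ is flagged and }a_h(x_0)=1]\le2^t\theta.$$

So the first term of the loss has expectation at most $1/(4(t+1))$.

Suppose that no pair is exceptional, and that a set $I$ of $d+1$ indices are all unflagged and have $a_h(x_i)=0$. For nonempty $U\subseteq I$, the pair $(I\setminus U,U)$ is not exceptional. Hence some hypothesis in $\mathcal H$ agrees with $f$ on the points of $U$ and with $h$ on those of $I\setminus U$. For $U=\emptyset$, the hypothesis $h$ does so. Since $f$ and $h$ differ at every point of $I$, these $d+1$ points are N-shattered, a contradiction.

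Thus, if no pair is exceptional, at most $d$ indices are unflagged and have bit 0. By exchangeability, the second term of the loss has expectation at most $\frac d{t+1}+\frac1{4(t+1)}$. The two terms add up to at most $1-\alpha$. ■

## Appendix B. Missing proofs of Section 6

**Proof [Proof of Lemma 15]** Let $\tau_j=(b+j)/(2b)\in[\frac12,1]$ for $0\le j\le b$. By Lagrange interpolation, every polynomial $F$ of degree at most $b$ satisfies $F(0)=\sum_jc_jF(\tau_j)$, where

$$c_j=\prod_{i\ne j}\frac{b+i}{i-j},\qquad|c_j|\le\binom{2b}b\binom bj.$$

In particular $\sum_jc_j=1$ and $\sum_j|c_j|\le8^b$. Let $c_j^+$ and $c_j^-$ be the positive and negative parts of $c_j$, and put $\eta=1/\sum_jc_j^+\ge8^{-b}$. The distributions

$$\nu_0=\eta\Big(\delta_0+\sum_jc_j^-\delta_{\tau_j}\Big),\qquad\nu_1=\eta\sum_jc_j^+\delta_{\tau_j}$$

have rational probabilities and the same moments up to order $b$.

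Given $\sigma$, draw $q_x\sim\nu_{\sigma_x}$ for each $x$. For each $x<z$, draw $u_{xz}$ uniformly from $[2b]$ and set $u_{zx}=2b+1-u_{xz}$. All draws are independent. If $q_x=0$, let $r(x)=0$. Otherwise let $r(x)$ be the set $\{z\ne x:u_{xz}\le2bq_z\}$, regarded as a nonzero label. Property (S1) is immediate.

For $|S|\le b$, the restriction $r|_S$ is determined by the draws inside $S$ and by the vectors $(\mathbb 1[u_{xz}\le2bq_z])_{x\in S}$ for $z\notin S$. These objects are mutually independent. The vector for $z$ equals a given pattern with $i$ ones with probability $\mathbb E[q_z^i(1-q_z)^{|S|-i}]$, which does not depend on $\sigma_z$. This proves (S2).

Suppose a member has nonzero labels $(y,y')$ at $(x,z)$. Then $q_x,q_z\ge\frac12$, and one of $u_{xz},u_{zx}$ is at most $b$. So $z\in y$ or $x\in y'$. If $z\in y$, every member with label $y$ at $x$ has $q_z\ne0$, and the pattern $(y,0)$ is never realized. The other case is symmetric. Hence the scheme is thin. ■

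## Appendix C. Proof of Theorem 3

Constants may depend on $d$, $b$, and $\gamma$.

**Upper bound.** Keep only the first $d$ examples of each ballot. Use the protocol of Section 4 with budget $d$. Take $\kappa=\Theta(\epsilon)$ and $T=O(\log(1/\epsilon))$ so that (2) is at most $\gamma\epsilon/100$. Then $n=\tilde O(1/\epsilon)$, and the protocol has error at most $\gamma\epsilon/2$ with probability at least $0.98$.

For each of the $T$ messages, the learner obtains $X\sim\mathcal D^n$ from $n$ ballots, and draws $M=50T\binom nd$ further ballots. It lists every message that can be formed by choosing a set $B$ of $d$ positions, substituting one of the $M$ ballots at these positions, and ordering the other positions.

For the analysis, draw $h\sim\lambda$ and let $B=B(h,X)$. Say that a ballot from a voter $h'$ *fits* if substituting it at $B$ yields a sequence $X'$ with $B(h',X')=B$. For a fixed set $B_0$, let $\xi_{B_0}$ be the probability that $B=B_0$ given the points outside $B_0$. When $B=B_0$, this is also the conditional probability that a fresh ballot fits. So the probability that none fits is

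$$\sum_{B_0}\mathbb E\big[\xi_{B_0}(1-\xi_{B_0})^M\big]\le\frac1M\binom nd=\frac1{50T}.$$

In an unlimited supply of ballots, the first one that fits redraws $(h,X_B)$ from its conditional law given $B$ and the other points. The pair $(h',X')$ therefore has the law of $(h,X)$. Consequently, with probability at least $0.96$, some listed transcript decodes to a predictor of error at most $\gamma\epsilon/2$.

There are at most $\big(M\binom ndn!\big)^T=\exp(\tilde O(1/\epsilon))$ listed transcripts. By Hoeffding's inequality, $\tilde O(\epsilon^{-3})$ fresh ballots estimate all the corresponding accuracies within $\gamma\epsilon/4$, with probability at least $0.99$. By (1), the predictor with the best estimate then has error at most $\epsilon$. The total number of ballots is $T(n+M)+\tilde O(\epsilon^{-3})=\tilde O(\epsilon^{-d})$.

**Lower bound.** Take the class of Theorem 2 with $\Delta=d$, and let $\epsilon\le1/8$. Given a learner that uses $m$ ballots, use the instances built from a trivial scheme on a block of size at least $2mb$. Change $\mathcal D$ so that it spreads mass $8\epsilon$ uniformly over the block and puts the rest on one outside point. At that point the label $0$ wins with margin $1/7$.

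If $m\binom bd(8\epsilon)^d\le1/2$, then with probability at least $1/2$ every ballot has at most $d-1$ points in the block. On this event, the indistinguishability argument of Theorem 2 shows that the learner errs on a quarter of the block with probability at least $1/2$. Its error is thus at least $2\epsilon$ with probability at least $1/4>\delta$. Hence $m=\Omega(\epsilon^{-d})$. ■
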